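# Stabilizing Unknown Dynamic Systems by Reweighting an Initial Control Law: Pole Placement with Prescribed Signs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A recent Thompson sampling scheme for unknown plants searches over convex combinations of the anchored components of one initial control law. The weights are nonnegative, so at the anchor every candidate inherits the feedback signs of that law, which are fixed before the plant is known. This paper determines which signs to choose. Under state feedback with at least two independent inputs, a sign pattern of rank one, such as the all-positive pattern, assigns the poles of every controllable plant, unless it moves the closed-loop trace in one direction only. No other pattern has this property. Consequently, exactly $1+\lceil\log_2\min(m,n)\rceil$ initial laws are needed to assign the poles of all such plants with $m$ inputs and $n$ states. This means two laws for two inputs, against $2^n$ for a single input. If the law reads $p$ outputs, the same criterion holds for generic plants if and only if $n\le(m-1)(p-1)+1$. For random signs, with $m$ fixed and $p$ large, the threshold is $n\sim mp/2$.

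**Index Terms—** Learning-based control, pole placement, sign patterns, static output feedback.

## I. Introduction

When no plant model is available, controllers are often learned by tuning an existing law. Zheng, Shi, Shi and Wang [1] split such a law into its anchored components [2] and run Thompson sampling over their scaled convex hull. They note that the initial law may be unstable, provided that the resulting class is rich enough. Their approximation bound cannot decide when this happens, because it rests on a lemma that assumes the target already lies in the closed hull. We therefore ask: *which initial laws can be reweighted into a stabilizing controller for a plant that is not known in advance?* This turns out to be a pole placement problem with prescribed signs.

Without constraints, pole placement is well understood. State feedback assigns the poles of every controllable plant [3], [4]. Static output feedback does so for generic real plants when $n<mp$, by Wang's theorem [5] and its later proofs [6], [7]. At $n=mp$, generic assignment can fail [8], and so can generic stabilization [9]. Deciding stabilizability of a given plant is NP-hard, both with entrywise bounds on the gain [10] and, for output feedback, without them [11].

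Less is known about constrained gains. Sparsity constraints are treated numerically in [12]. The closest work on signs concerns spectrally arbitrary patterns [13], where signs are prescribed for the whole matrix and there is no unknown plant. In the perceptron, prescribing the signs of the weights halves the capacity, whichever signs are chosen [14]. To our knowledge, no sign-constrained version of the theorems of Wonham and Wang has been given.

Two difficulties arise. An orthant of gains is not preserved by the feedback and coordinate changes behind the classical proofs. It is also unbounded, so an impossibility proof must control arbitrarily large gains.

This paper makes three contributions.

1. Wonham's theorem is strengthened. If $(A,B)$ is controllable, $\operatorname{rank}B\ge2$ and $B$ has entries of both signs, all poles can be assigned by an entrywise positive gain. The patterns with the corresponding property are exactly those of rank one (Theorem 1). This gives the least number of initial laws (Corollary 1).
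2. For output feedback with a rank-one pattern, the exact counterpart of Wang's condition is $n\le(m-1)(p-1)+1$ (Theorem 2).
3. Random signs retain asymptotically one half of Wang's range (Theorem 3), whereas rank-one signs retain the fraction $1-1/m$.

Section II states the problem and Section III collects tools. Section IV treats prescribed signs, and Section V treats random signs and nonlinear stability. Section VI gives an example and Section VII concludes.

**Notation:** Inequalities between matrices are entrywise. The vectors $e_i$ form the standard basis, $\rho$ is the spectral radius, and $\operatorname{row}M$ is the row space of $M$. "Generic" means outside a proper algebraic subset. Dimensions of real sets are semialgebraic dimensions. We write $\beta(N,k)=\mathbb P(\mathrm{Bin}(N,1/2)\ge k)$.

## II. Problem Formulation

Consider the undisturbed system
$$x(k+1)=f(x(k),u(k)),\qquad y(k)=Cx(k),$$
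with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. State feedback is the case $C=I$. A law that reads only some of the states, as in the experiments of [1], corresponds to a coordinate projection $C$.

Let $\check g:\mathbb R^p\to\mathbb R^m$ be the initial law. As in those experiments, the anchor is the origin. Let $y_\varpi$ be $y$ with the coordinates outside $\varpi$ set to zero. For a scale $\Gamma>0$, the components and the learning set of [1] are
$$g^{(i)}_w(y)=\sum_{\varpi\subseteq w}(-1)^{|w|-|\varpi|}\check g_i(y_\varpi),\qquad
\mathcal G_\Gamma=\prod_{i=1}^m\operatorname{conv}\{\Gamma g^{(i)}_w: w\subseteq\{1,\dots,p\}\}.$$

**Assumption 1.** The maps $f$ and $\check g$ are $C^1$ and vanish at the origin. The Jacobian $\check K=D\check g(0)$ has no zero entry.

Let $(A,B)$ be the linearization of $f$ at the origin. We call $(A,B,C)$ the *plant* and $S=\operatorname{sign}\check K\in\{\pm1\}^{m\times p}$ the *pattern* of the initial law. Three questions are addressed:

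1. For which patterns does $\mathcal G_\Gamma$ contain a stabilizing law, and how many patterns must be tried?
2. How large may the plant be when only $p$ outputs are read?
3. What is lost by choosing the signs at random?

## III. Preliminaries

### A. Sign Patterns

Write $\mathcal O_S=\{K:S_{ij}K_{ij}>0\text{ for all }i,j\}$ and $\chi_K(z)=\det(zI-A-BKC)$.

**Definition 1.** The pattern $S$ *stabilizes* a plant if $\rho(A+BKC)<1$ for some $K\in\mathcal O_S$. It *assigns the poles* if every real monic polynomial of degree $n$ equals $\chi_K$ for some $K\in\mathcal O_S$.

**Definition 2.** A plant is *aligned* with $S$ if the numbers $S_{ij}(CB)_{ji}$ are all nonnegative or all nonpositive.

Since
$$\operatorname{tr}(A+BKC)=\operatorname{tr}A+\sum_{i,j}K_{ij}(CB)_{ji},\tag{1}$$
a pattern never assigns the poles of a plant aligned with it.

### B. Known Results

Besides the Hautus test and Ackermann's formula, we use the following.

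- **Heymann [4].** If $(F,G)$ is controllable and $0\ne b\in\operatorname{im}G$, then $(F+GK,b)$ is controllable for some $K$.
- **Schläfli–Cover [15].** A subspace of $\mathbb R^p$ of codimension $\delta<p$, all of whose Plücker coordinates are nonzero, meets exactly $2^p\beta(p-1,\delta)$ open orthants.
- **Warren [16].** For $N\ge k$, any $N$ real polynomials of degree at most $d$ in $k$ variables take at most $(4\mathrm e dN/k)^k$ sign vectors in $\{\pm1\}^N$.

## IV. Main Results

We first reduce the learning set to its pattern. State feedback and output feedback are then treated in turn.

### A. Parameterization of Controllers

**Proposition 1.** Under Assumption 1, $S$ stabilizes the plant if and only if, for some $\Gamma$, a law in $\mathcal G_\Gamma$ makes the origin locally exponentially stable. In that case every sufficiently large $\Gamma$ works.

*Proof.* The $j$th partial derivative of $g_w^{(i)}$ at $0$ is
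$$\check K_{ij}\sum_{\varpi:\,j\in\varpi\subseteq w}(-1)^{|w|-|\varpi|}.$$
This is $\check K_{ij}$ if $w=\{j\}$ and zero otherwise. Hence the Jacobians of the laws in $\mathcal G_\Gamma$ are exactly the matrices $(\Gamma\alpha_{ij}\check K_{ij})$ with $\alpha_{ij}\ge0$ and $\sum_j\alpha_{ij}\le1$. These sets increase with $\Gamma$, and their union is $\overline{\mathcal O_S}$.

A fixed point of a $C^1$ map is locally exponentially stable exactly when its Jacobian has spectral radius below one. This condition is open, so it can be met in $\overline{\mathcal O_S}$ exactly when it can be met in $\mathcal O_S$. ∎

If $S$ has rank one, sign changes of the inputs and outputs make it all-positive. When $C=I$, we change the signs of the states. After this normalization, "not aligned" means that $CB$ has entries of both signs.

### B. Pole Placement by State Feedback

The idea is to add a large positive rank-one gain that leaves the trace unchanged, and to assign the poles with a bounded correction.

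**Lemma 1.** Let $M\in\mathbb R^{p\times m}$ have rank at least two and entries of both signs. There is a nonempty open set of $c>0$ for which $c^\top M\neq0$ and some $v>0$ satisfies $c^\top Mv=0$ and $Mv\ne0$.

*Proof.* The set $\{c>0:M^\top c\ne0\}$ is connected, because $\ker M^\top$ has codimension at least two. Suppose that $M^\top c$ never has entries of both signs on this set. Then it is always nonnegative or always nonpositive, and continuity gives $M\ge0$ or $M\le0$, a contradiction.

So $M^\top c$ has both signs on a nonempty open set of $c>0$. For such $c$, the positive vectors form a nonempty open subset of the hyperplane $\ker c^\top M$. This subset is not contained in $\ker M$, which has codimension at least two. ∎

**Lemma 2.** Let $C=I$, let $(A,B)$ be controllable, and let $\operatorname{rank}B\ge2$. For generic $c\in\mathbb R^n$ the following holds. If $c^\top Bv=0$, $Bv\ne0$ and $q$ is real and monic of degree $n$, there are gains
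$$K_\lambda=\lambda vc^\top+O(1)\qquad(\lambda\to\infty)$$
with $\chi_{K_\lambda}=q$.

*Proof.* **Step 1: Choice of $c$.** For $z\in\mathbb C$ put
$$P_c(z)=\begin{bmatrix}zI-A&-B\\c^\top&0\end{bmatrix}.$$
By controllability, the first block row has an $m$-dimensional kernel. The projection $\mathcal N_z$ of this kernel to the state coordinates has dimension $m-\dim\ker B\ge2$. The map $P_c(z)$ fails to be onto exactly when $c^\top\mathcal N_z=0$.

The complex pairs $(z,c)$ with this property form an algebraic set of dimension at most $1+(n-2)$. Hence, for generic real $c$, the map $P_c(z)$ is onto for every $z$, and $c^\top B\ne0$.

**Step 2: A normal form.** Choose $\bar v$ with $c^\top B\bar v=1$. Put $K_1=-\bar vc^\top A$ and $F_1=A+BK_1$, so that $c^\top F_1=0$. Let $\mathcal H=\ker c^\top$ and $\mathcal V=\ker c^\top B$. Then $F_1\mathcal H\subseteq\mathcal H$ and $B\mathcal V\subseteq\mathcal H$.

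The pair $(F_1|_{\mathcal H},B|_{\mathcal V})$ passes the Hautus test. Indeed, given $z$ and $\xi\in\mathcal H_{\mathbb C}$, solve $P_c(z)(x,u)=(\xi,0)$. Then $x\in\mathcal H_{\mathbb C}$ and
$$(zI-F_1)x-B(u-K_1x)=\xi.$$
Applying $c^\top$ shows that $u-K_1x\in\mathcal V_{\mathbb C}$.

Put $b=Bv$ and $d=B\bar v$. Heymann's lemma gives $K_2:\mathcal H\to\mathcal V$ such that $(F,b)$ is controllable, where $F=(F_1+BK_2)|_{\mathcal H}$. Extend $K_2$ by $K_2d=0$. In the decomposition $\mathbb R^n=\mathcal H\oplus\mathbb Rd$,
$$A+B(K_1+K_2+\lambda vc^\top)=\begin{bmatrix}F&a+\lambda b\\0&0\end{bmatrix}\tag{2}$$
for a fixed vector $a$.

**Step 3: A bounded correction.** Multiplying (2) by $T_\lambda=\operatorname{diag}(I,\lambda)$ on the left and $T_\lambda^{-1}$ on the right gives
$$M_\lambda=\begin{bmatrix}F&b+a/\lambda\\0&0\end{bmatrix}.$$
The limiting pair $(M_\infty,d)$ is controllable, since its Krylov vectors are $d,b,Fb,\dots$. For large $\lambda$, Ackermann's formula therefore gives bounded vectors $h_\lambda$ such that $M_\lambda+dh_\lambda^\top$ has characteristic polynomial $q$. Conjugating back, we may take
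$$K_\lambda=\lambda vc^\top+K_1+K_2+\bar v\,h_\lambda^\top(\lambda^{-1}T_\lambda).$$
The last term is bounded. ∎

**Theorem 1.** Let $C=I$ and $m,n\ge2$.

1. Let $\operatorname{rank}S=1$ and $\operatorname{rank}B\ge2$. Then $S$ assigns the poles if and only if $(A,B)$ is controllable and not aligned with $S$. If $(A,B)$ is stabilizable and not aligned with $S$, then $S$ stabilizes it.
2. If $\operatorname{rank}S\ge2$, some controllable plant with $\operatorname{rank}B=2$ is neither aligned with $S$ nor stabilized by $S$.

*Proof.* **Part 1.** Necessity follows from (1) and the fact that uncontrollable modes cannot be moved.

For sufficiency, take $S$ all-positive. Apply Lemma 1 to $M=B$, choosing $c>0$ generic. The gains $K_\lambda$ of Lemma 2 are then positive for large $\lambda$.

For a stabilizable plant, apply Lemma 2 on the reachable subspace, with $q$ a power of $z$. A generic $c$ has a generic restriction to that subspace. Extend the bounded part of the gain by zero on a fixed complement. The resulting gain $\lambda vc^\top+O(1)$ is positive for large $\lambda$, and the remaining modes are already stable.

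**Part 2.** After permuting inputs and states, $S_{11}S_{22}=-S_{12}S_{21}$. Let $N$ be the shift with $(Nx)_j=x_{j+2}$ for $j\le n-2$ and with its last two rows zero. Put
$$B=[\,S_{1,n-1}e_{n-1},\ -S_{2,n}e_n,\ 0,\dots,0\,],\qquad A=N+BS.$$
This plant is controllable because $(N,B)$ is, and it is not aligned with $S$. For $K\in\mathcal O_S$, the matrix $Z=S+K$ has pattern $S$ and entries of modulus above one. Hence
$$|\det(A+BK)|=|Z_{11}Z_{22}-Z_{12}Z_{21}|>2,$$
and the closed loop is unstable. ∎

**Corollary 1.** Let $C=I$ and $m,n\ge2$. Consider lists of patterns such that every controllable plant with $\operatorname{rank}B\ge2$ has its poles assigned by some member. The least length of such a list is
$$1+\lceil\log_2\min(m,n)\rceil.$$
A list of this length also stabilizes every stabilizable plant with $\operatorname{rank}B\ge2$. For $m=1$, all $2^n$ patterns are needed even to stabilize every controllable plant.

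*Proof.* Put $\ell=\min(m,n)$. If $2^{L-1}\ge\ell$, choose words $\omega_1,\dots,\omega_\ell\in\{\pm1\}^L$ that are distinct up to sign. Define rank-one patterns by $S^{(l)}_{ij}=\omega_i(l)$ if $m\le n$, and by $S^{(l)}_{ij}=\omega_j(l)$ otherwise.

A matrix $B$ of rank at least two has nonzero entries $B_{ji}$ and $B_{j'i'}$ with $i\ne i'$ and $j\ne j'$. The product $S^{(l)}_{ij}B_{ji}S^{(l)}_{i'j'}B_{j'i'}$ takes both signs as $l$ varies. When it is negative the plant is not aligned with $S^{(l)}$, and Theorem 1 applies.

If $2^{L-1}<\ell$, then in any list two of the diagonal words $(S_{ii}^{(l)})_l$ agree up to a sign $\sigma$, say those with indices $i$ and $i'$. Every plant with $B=e_ie_i^\top+\sigma e_{i'}e_{i'}^\top$ is aligned with the whole list, and some of these plants are controllable.

For $m=1$, fix a row $s\in\{\pm1\}^n$. Take $B=e_n$, and let $A$ be the companion matrix with last row $2^ns$. The nonleading coefficients of $\chi_K$ are $-(2^ns_j+K_j)$. Those of a stable monic polynomial have modulus below $2^n$. Hence only the pattern $-s$ stabilizes this plant. ∎

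**Remark 1.** If $B$ has no zero entry, the plant is aligned only with $\pm\operatorname{sign}B^\top$. Any two rank-one patterns $S\ne\pm S'$ then suffice, for all $m,n\ge2$.

### C. Pole Placement by Output Feedback

For sufficiency we linearize at a degenerate compensator, following [5]–[7], and choose that compensator compatibly with the signs. Define
$$\psi(K,v,c)=c^\top C\operatorname{adj}(zI-A-BKC)Bv,$$
a polynomial of degree below $n$. Call $(K_0,v,c_0)$ *regular* if $\psi$ vanishes there and its derivative in $(K,c)$ maps onto the polynomials of degree below $n$.

**Lemma 3.** If $(K_0,v,c_0)$ is regular and $q$ is real and monic of degree $n$, there are $(K_\lambda,c_\lambda)\to(K_0,c_0)$ such that $K_\lambda+\lambda vc_\lambda^\top$ assigns $q$ for all large $\lambda$.

*Proof.* The matrix determinant lemma gives $\chi_{K+\lambda vc^\top}=\chi_K-\lambda\psi(K,v,c)$. Apply the implicit function theorem to $\psi-\epsilon(\chi_K-q)=0$ at $\epsilon=0$, and put $\lambda=1/\epsilon$. ∎

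Zeros of $\psi$ come from trajectories that start and end at rest. A *loop of length $\delta\ge0$* consists of $v\ne0$ and $U=[u_1,\dots,u_\delta]$ with
$$x_1=Bv,\qquad x_{k+1}=Ax_k+Bu_k\quad(1\le k\le\delta),\qquad x_{\delta+1}=0.$$
Put $Y=C[x_1,\dots,x_\delta]$. If
$$K_0Y=U,\qquad c^\top Y=0,\tag{3}$$
then $c^\top C(A+BK_0C)^kBv=0$ for all $k\ge0$, so $\psi(K_0,v,c)=0$.

**Example 1.** Let $1\le\delta<\min(n,p)$ and $\mu=n-\delta$. On $\mathbb R[t]/(t^\delta)\oplus\mathbb R[t]/(t^\mu)$, let $A$ be multiplication by $t$. Put $Be_1=(1,0)$ and $Be_i=(0,t^{j_i})$ for $i\ge2$, where $0\le j_i<\mu$. Output $k\le\delta$ is the coefficient of $t^{k-1}$ in the first summand. Output $\delta+1$ is the coefficient of $t^{\mu-1}$ in the second, and the other outputs vanish.

Then $v=e_1$ and $U=0$ form a loop with $\operatorname{rank}Y=\delta$, and (3) holds with $K_0=0$ and $c=e_{\delta+1}$. The transfer matrix $G$ has nonzero entries $G_{k1}=z^{-k}$ for $k\le\delta$ and $G_{\delta+1,i}=z^{j_i-\mu}$ for $i\ge2$. Differentiating $\psi=\chi_Kc^\top(I-GK)^{-1}Gv$ gives
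$$\frac{\partial\psi}{\partial c_k}=z^{n-k},\qquad
\frac{\partial\psi}{\partial K_{ik}}=z^{j_i+\delta-k}\qquad(1\le k\le\delta,\ i\ge2).$$
So the triple is regular whenever the integer intervals $[j_i,j_i+\delta)$ cover $[0,\mu)$.

One instance is enough for genericity, for the following reason. Suppose vectors $\xi_1,\xi_2,\dots$ are chosen in turn as solutions of linear systems $M_l\xi_l=b_l$, whose coefficients are polynomial in the plant and the earlier vectors. When $M_l$ has full row rank, its solutions are
$$\xi_l=\eta_l+M_l^\top(M_lM_l^\top)^{-1}(b_l-M_l\eta_l),\tag{4}$$
with $\eta_l$ free. All the choices are thus rational in the plant and $\eta$. If one instance has full row ranks and yields a regular triple through (3), then the same holds for a generic plant and generic $\eta$.

For necessity we use the compactification of [17] and the scaling argument of [18]. Identify a gain $K$ with the $m$-plane $\Lambda_K=\operatorname{row}[I\ \ K]\subset\mathbb R^{m+p}$. For any $m$-plane $\Lambda=\operatorname{row}[P\ \ Q]$, put
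$$r(\Lambda)=m-\operatorname{rank}P,\qquad
\chi_\Lambda(z)=\det\begin{bmatrix}zI-A&-B\\-QC&P\end{bmatrix}.$$
The polynomial is defined up to a nonzero factor. Call $\Lambda$ *deadbeat* for the plant if $\chi_\Lambda\in\mathbb Rz^n$, zero included.

**Lemma 4.**

1. For fixed $\Lambda$, the plants for which it is deadbeat have codimension $n$ if $r(\Lambda)=0$, and at least $n-r(\Lambda)+1$ otherwise.
2. Let $\mathcal K_\epsilon$ be sets of gains. Suppose that no limit of planes $\Lambda_K$ with $K\in\mathcal K_\epsilon$ and $\epsilon\to0$ is deadbeat for a plant $\Sigma_0$. Then there are $\rho_0>0$ and a neighborhood of $\Sigma_0$ on which $\rho(A+BKC)\ge\rho_0$ for all small $\epsilon$ and all $K\in\mathcal K_\epsilon$.

*Proof.* **Part 1.** For $r=0$, use the fact that nilpotent matrices have codimension $n$.

For $r\ge1$, the coefficient of $z^n$ is $\det P=0$, so deadbeat means $\chi_\Lambda\equiv0$. By row operations and a change of input basis, take $P=\operatorname{diag}(0_r,I)$. Split $B=[B_1\ B_2]$ and the rows of $Q$ accordingly. Then $Q_1$ has rank $r$, and
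$$\chi_\Lambda=\det\begin{bmatrix}zI-F&-B_1\\-C_1&0\end{bmatrix},\qquad F=A+B_2Q_2C,\quad C_1=Q_1C.$$
The triple $(F,B_1,C_1)$ is part of a polynomial coordinate system on plants, so we may count conditions on it.

If $\chi_\Lambda\equiv0$, the coefficients of a polynomial kernel vector form a loop of $(F,B_1)$ with $C_1x_k=0$ for all $k$. Take a shortest such loop. Its states $x_1,\dots,x_\delta$ are independent. Otherwise $\sum_{k\le l}a_kx_k=0$ with $a_l=1$ and $l\le\delta$. Extend the trajectory by zero into the past. Then $\tilde x_t=\sum_{k\le l}a_kx_{t+k-l}$, with the same combination of inputs, is such a loop of length $l-1$.

In particular $\delta\le n$. A given loop with independent states imposes $n(\delta+1)+r\delta$ independent affine conditions on $(F,B_1,C_1)$. Up to scale, its states and inputs have $n\delta+r(\delta+1)-1$ parameters. The difference is $n-r+1$.

**Part 2.** Otherwise there are plants $\Sigma_l\to\Sigma_0$, numbers $\epsilon_l\to0$ and gains $K_l\in\mathcal K_{\epsilon_l}$ with $\chi_{K_l}\to z^n$. Along a subsequence, orthonormal bases $[P_l\ Q_l]$ of $\Lambda_{K_l}$ converge to a basis $[P\ Q]$ of a plane $\Lambda$. For $\Sigma_0$ we obtain
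$$\chi_\Lambda=\lim(\det P_l)\chi_{K_l}=(\det P)z^n,$$
a contradiction. ∎

**Theorem 2.** Let $m,n,p\ge2$ and $\operatorname{rank}S=1$.

1. If $n\le(m-1)(p-1)+1$, then $S$ assigns the poles of a generic plant that is not aligned with $S$.
2. If $n>(m-1)(p-1)+1$, there is a nonempty open set of plants that are neither aligned with $S$ nor stabilized by $S$.

*Proof.* Take $S$ all-positive.

**Step 1: Sufficiency.** Put $\delta=\lceil(n-1)/(m-1)\rceil$, so that $1\le\delta<\min(n,p)$. Choose $c$ freely, and then solve in turn:

- $c^\top CBv=0$, for $v$;
- $x_{\delta+1}=0$ and $c^\top Cx_k=0$ for $2\le k\le\delta$, for $U$;
- $K_0Y=U$, for $K_0$.

These equations imply (3). In Example 1 take $j_2=\mu-1$, and let the intervals of inputs $3,\dots,m$ cover $[0,\mu-1)$. This is possible because $(m-2)\delta\ge\mu-1$, and the resulting triple is regular.

In this instance the first system has full row rank because $c^\top CBe_2=1$, and the third because $\operatorname{rank}Y=\delta$. The second system is also onto. Input 1 sets the first summand of $x_{\delta+1}$, and inputs $3,\dots,m$ set the coefficients of $1,\dots,t^{\mu-2}$ in its second summand. Input 2 at time $k$ then changes $c^\top Cx_{k+1}$ and no other state coordinate at any time.

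By (4), a generic plant yields regular triples for a dense set of parameters. It also has $\operatorname{rank}CB\ge2$. If it is not aligned, Lemma 1 shows that the parameters giving $c>0$ and $v>0$ contain a nonempty open set. Hence some regular triple has $c>0$ and $v>0$, and the gains of Lemma 3 are positive for large $\lambda$.

**Step 2: Limits of thin orthants.** Now assume $(m-1)(p-1)\le n-2$. Choose invertible $R_\epsilon\in\mathbb R^{m\times m}$ and $T_\epsilon\in\mathbb R^{p\times p}$ whose columns have average $e_1$ and tend to $e_1$ as $\epsilon\to0$. The vertices of small simplices centered at $e_1$ in the hyperplane $\{\xi_1=1\}$ will do. Put
$$\mathcal K_\epsilon=\{R_\epsilon KT_\epsilon^\top:K>0\}.$$
If $\tilde K=R_\epsilon KT_\epsilon^\top$ and $\lambda=\sum_{i,j}K_{ij}$, then $\tilde K/\lambda\to e_1e_1^\top$ uniformly in $K$.

If $\lambda$ stays bounded, every limit is a gain in $\mathbb Re_1e_1^\top$. Suppose $\lambda\to\infty$. The plane $\Lambda_{\tilde K}$ contains $(e_1,\tilde K^\top e_1)/\lambda$ and is orthogonal to $(\tilde Ke_1,-e_1)/\lambda$. Every limit therefore belongs to
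$$\mathcal L=\{\Lambda:(0,e_1)\in\Lambda,\ (e_1,0)\perp\Lambda\}.$$
This is the Grassmannian of $(m-1)$-planes in $\mathbb R^{m+p-2}$. On it $r(\Lambda)\ge1$, and the determinantal stratum $r(\Lambda)=r$ has dimension at most $(m-1)(p-1)-(r-1)^2$.

**Step 3: Construction of the plants.** By Lemma 4, the plants for which some member of $\mathcal L$ is deadbeat have codimension at least
$$\min_{r\ge1}\big[(n-r+1)-(n-2)+(r-1)^2\big]=2.$$
The plants with $(CB)_{11}=0$, $CB\ne0$ and $\operatorname{tr}A\ne0$ have codimension one. We can therefore choose among them a plant $\Sigma_0$ for which no member of $\mathcal L$ is deadbeat. By (1), no gain in $\mathbb Re_1e_1^\top$ is deadbeat for $\Sigma_0$ either.

Take $\rho_0$ and a fixed small $\epsilon$ from Lemma 4. For $(A,B,C)$ near $\Sigma_0$, the plants
$$(A/\rho_0,\ BR_\epsilon/\rho_0,\ T_\epsilon^\top C)$$
form an open set, and no positive gain stabilizes any of them. At $\Sigma_0$, the matrix $T_\epsilon^\top CBR_\epsilon$ is nonzero and its entries sum to $mp(CB)_{11}=0$. It thus has entries of both signs, and this persists nearby. ∎

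## V. Extensions and Closed-Loop Stability Analysis

### A. Extension to Random Initial Control Laws

Without prior knowledge, one might draw the signs of $\check K$ independently and fairly. To evaluate this choice, we need to count the orthants met by a family of subspaces.

**Lemma 5.** Let $M(\gamma)\in\mathbb R^{N\times d}$ depend linearly on $\gamma\in\mathbb R^k$, where $1\le k,d\le N$. Then $\bigcup_\gamma\operatorname{im}M(\gamma)$ meets at most
$$(8\mathrm e dN/k)^k\,2^N\beta(N,N-d)$$
open orthants.

*Proof.* For each orthant $s$ that is met, fix a point $M(\gamma_s)\xi_s$ in it. A subscript $J$ selects rows. Choose $\theta\in\mathbb R^N$ with no zero entry such that $\theta_J\notin\operatorname{im}M_J(\gamma_s)$ for all $s$ and all $|J|>d$. Rescale $\xi_s$ so that $M(\gamma_s)\xi_s+\theta$ still has signs $s$.

Fix $s$, and write $M=M(\gamma_s)$ and $\zeta=M\xi+\theta$. For $\tau>0$, minimize
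$$\tau\|\xi\|^2+\sum_i\min(s_i\zeta_i,0)^2$$
over $\xi$. At the minimizer put $J=\{i:s_i\zeta_i<0\}$. Stationarity gives
$$\zeta=\theta-M(\tau I+M_J^\top M_J)^{-1}M_J^\top\theta_J.\tag{5}$$
Comparison with $\xi_s$ gives $\|\zeta_J\|^2\le\tau\|\xi_s\|^2$. By the choice of $\theta$, we have $|J|\le d$ once $\tau$ is small.

For fixed $s$ and $J$, each coordinate of (5) is rational in $\tau$ and has a nonzero limit at infinity. Hence one small $\tau$ makes all these coordinates nonzero.

The orthant $s$ is now recovered from $\operatorname{sign}\zeta$ by flipping the signs on $J$. For fixed $J$, multiply (5) by $\det(\tau I+M_J^\top M_J)>0$. This gives $N$ polynomials in $\gamma$ of degree at most $2d$. Apply Warren's bound and sum over the $2^N\beta(N,N-d)$ sets $J$ of size at most $d$. ∎

**Theorem 3.** Let $n\ge2$ and $2\le m\le p$, and let $S$ be uniform on $\{\pm1\}^{m\times p}$.

1. For a generic plant,
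$$\mathbb P(S\text{ assigns the poles})\ge\beta(p-1,\lceil n/m\rceil)^m.$$
2. For all plants in some nonempty open set,
$$\mathbb P(S\text{ stabilizes})\le(3p)^{3m^2}\beta\big(mp,\ n-(m+1)^2\big).$$

For fixed $m$, with $p\to\infty$ and $n/(mp)\to\kappa$, the first bound tends to one if $\kappa<1/2$ and the second tends to zero if $\kappa>1/2$. Both convergences are exponential in $p$.

*Proof.* **Step 1: The lower bound.** Put $\delta=\lceil n/m\rceil<n$. We may assume $\delta<p$, since otherwise the bound is zero. Fix $v=e_1$, solve $x_{\delta+1}=0$ for $U$, and then solve (3) for $K_0$ and $c$.

Since $(m-1)\delta\ge\mu$, the intervals in Example 1 can cover $[0,\mu)$. All these systems then have full row rank, and the triple is regular. The states of that loop are independent and do not depend on $C$. Varying $C$ shows that no maximal minor of $Y$ vanishes identically.

By (4), a generic plant thus has a loop for which all maximal minors of $Y$ are nonzero and the regular solutions of (3) are dense among all solutions.

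With probability $\beta(p-1,\delta)^m$, the orthant of every row of $S$ meets $\ker Y^\top$. In that case, adding large multiples of vectors in $\ker Y^\top$ to the rows gives a solution $K_0\in\mathcal O_S$. We can also give $c$ the signs of the first row of $S$. These conditions are open, so the solution may be taken regular. The gains $K_\lambda+\lambda e_1c_\lambda^\top$ of Lemma 3 then lie in $\mathcal O_S$ for large $\lambda$.

**Step 2: Exceptional patterns.** Put $h=n-m^2-m$. For an $m$-plane $E\subseteq\mathbb R^p$, let $\pi_I(E)$ be its Plücker coordinates, and write $\sigma(I)=\sum_{i\in I}i$. Define
$$X^+=\{E:\pi_I(E)=0\text{ whenever }\sigma(I)\le h\},$$
$$X^-=\{E:\pi_I(E)=0\text{ whenever }\sigma(I)>h\}.$$
Let $W_S$ be the set of row spaces of the full-rank matrices in $\mathcal O_S$, and put
$$\mathcal U_S=\{V\in GL_p:W_SV\cap X^+\ne\emptyset\}.$$
These sets are semialgebraic, so we can fix an invertible $V$ outside every $\overline{\mathcal U_S}\setminus\mathcal U_S$. Call $S$ *exceptional* if $V\in\mathcal U_S$.

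If $S$ is not exceptional, then even $\overline{W_S}V$ misses $X^+$. Indeed, suppose $E_l\in W_S$ converge to $E$ with $EV\in X^+$. There are $G_l\to I$ with $E_lG_l=E$. Then $G_lV\in\mathcal U_S$, which forces $V\in\mathcal U_S$.

Each $E\in X^+$ has an echelon basis whose $k$th row is supported in $\{i_k,\dots,p\}$. The pivot set $I$ has $\pi_I(E)\neq0$, so $\sigma(I)>h$. The matrices $Z$ with this support form a space of dimension $d=m(p+1)-\sigma(I)$, and $mp-d\ge n-(m+1)^2$.

An exceptional orthant therefore contains a matrix $GZV^{-1}$ with $G\in\mathbb R^{m\times m}$. Apply Lemma 5 with $N=mp$ and $k=m^2$, and sum over $I$. The fraction of exceptional patterns is at most
$$\binom pm(8\mathrm e p^2)^{m^2}\beta\big(mp,n-(m+1)^2\big),$$
which is at most the bound in Part 2.

**Step 3: Construction of the plants.** Put $D_\epsilon=\operatorname{diag}(\epsilon,\dots,\epsilon^p)$. Let $\mathcal K_\epsilon$ consist of the gains $KVD_\epsilon$, where $K$ has full rank and a nonexceptional pattern.

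Given a sequence of such gains with $\epsilon_l\to0$, pass to a subsequence on which $E_l=\operatorname{row}(K_lV)\to E\notin X^+$ and $E_lD_{\epsilon_l}\to E'$. Choose $I$ with $\sigma(I)\le h$ and $\pi_I(E)\ne0$. Whenever $\sigma(I')>h$,
$$\frac{\pi_{I'}(E_lD_{\epsilon_l})}{\pi_I(E_lD_{\epsilon_l})}
=\epsilon_l^{\sigma(I')-\sigma(I)}\frac{\pi_{I'}(E_l)}{\pi_I(E_l)}\to0.$$
Hence $E'\in X^-$. Echelon bases with $k$th row supported in $\{1,\dots,i_k\}$ show that $\dim X^-\le h$.

Every limit of the planes $\Lambda_{K_lVD_{\epsilon_l}}$ is an $m$-plane in $\mathbb R^m\oplus E'$ for some $E'\in X^-$. These planes form a set of dimension at most $h+m^2=n-m$. By Lemma 4, each is deadbeat only for plants of codimension at least $n-m+1$. So there is a plant $\Sigma_0$ for which none is deadbeat.

Take $\rho_0$ and a fixed small $\epsilon$ from Lemma 4. For $(A,B,C)$ near $\Sigma_0$, the plant $(A/\rho_0,B/\rho_0,VD_\epsilon C)$ has no full-rank stabilizing gain with a nonexceptional pattern. Stability is an open condition, so it has no such gain of any rank. This proves Part 2. The asymptotic statements follow from Hoeffding's inequality. ∎

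**Remark 2.** Let $m\ge3$ and $1/2<\kappa<1-1/m$, with $p$ large. For a generic plant in the open set of Theorem 3, only an exponentially small fraction of all patterns stabilize it. By Theorem 2, all rank-one patterns except at most two assign its poles.

**Remark 3.** For state feedback, $\kappa=1/m$. On a generic plant, random signs succeed with probability $1-\mathrm e^{-\Omega(n)}$ for fixed $m\ge3$, and with probability at least $1/4-o(1)$ for $m=2$. We do not determine the limit for $m=2$.

### B. Closed-Loop Stability Analysis

Let $C=I$, and let $f$ satisfy Assumption 1 with $(A,B)$ stabilizable and $\operatorname{rank}B\ge2$. Take the linear initial laws $\check g(x)=S^{(l)}x$ from Corollary 1, which do not depend on $f$. By Proposition 1, for every large $\Gamma$, one of their learning sets contains a locally exponentially stabilizing law. The stabilizing weights are relatively open in the product of simplices, so any sampling distribution with full support gives them positive probability.

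The required $\Gamma$ and the region of attraction depend on the plant. The gains may be large, and no near-optimality of the cost is claimed.

## VI. Implementation and Example

The test system of [1] is the Euler discretization, with step $0.05$, of
$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=\sin x_1-2x_2^2+2x_1x_2+u_1.$$
Both initial laws used there are independent of $x_3$. For any anchor, scale and weights, the closed-loop Jacobian therefore has trace $3$ at every point. Neither learning set contains a law with an exponentially stable equilibrium, although the finite-horizon cost studied in [1] can still be reduced.

Now add a second actuator, so that $\dot x_2=x_3-u_2$, and take $\check g_1=\check g_2=x_1+x_2+x_3$. The matrix $B$ has rank two and entries of both signs, so Theorem 1 applies. Explicitly, the gain
$$K=\begin{bmatrix}q_0-1+\lambda&q_1-1+\lambda(\lambda+q_2)&\lambda\\1&\lambda+q_2&2\end{bmatrix}$$
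is positive for large $\lambda$, and it gives the continuous-time linearization the characteristic polynomial $s^3+q_2s^2+q_1s+q_0$. For $(s+1)^3$ and $\lambda=1$, the law is
$$u_1=x_1+6x_2+x_3,\qquad u_2=x_1+4x_2+2x_3.$$
It belongs to $\mathcal G_8$ and places all three discrete-time poles at $0.95$.

## VII. Conclusion

With the anchor at the equilibrium, whether an initial law can be reweighted into a stabilizing one depends only on the signs of its Jacobian. Under state feedback with two independent inputs, rank-one signs are exactly those whose only obstruction on controllable plants is the trace. Under output feedback they keep this property for generic plants precisely up to order $(m-1)(p-1)+1$, while random signs reach about $mp/2$. Bounds on the necessary scale $\Gamma$, and the effect of anchors away from the equilibrium, remain open.
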